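# Alpha Tests without Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test the alphas of $N$ funds, each observed on a subset of $T$ dates, when returns load on a fixed number of latent factors. Existing methods first recover the factors, and so need strong factors and a structured pattern of missing data. We show that neither is necessary. Suppose that the factors are i.i.d. and sub-Gaussian, every record has at least $(\log N)^4$ dates, and the errors are independent of each other and of the pattern. Suppose also that the alphas are independent, have means linear in known characteristics, and vary on the scale of their standard errors. If $T\log T=o(N)$, then for every pattern and every bounded loading matrix, one pass through the funds gives valid $t$-statistics for the centered alphas of all but $o(N)$ funds. A Benjamini–Hochberg rule with a vanishing minimum fraction of discoveries then controls the false discovery rate asymptotically. If the loadings are also independent with nondegenerate variances, all but $o(N)$ of the alphas themselves are estimated as if the factors were observed. The condition $T=o(N)$ is necessary for any rule that averages a fund's returns with bounded weights learned from other funds.

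## 1 Introduction

A test of fund performance must remove the compensation for risk factors that the researcher does not observe. It must do so in a panel where most returns are missing. Giglio, Liao and Xiu (2021), henceforth GLX, complete the return matrix, extract the factors, and control the false discovery rate (FDR) when $T\log N=o(N)$.

Their theory requires pervasive factors, records of length proportional to $T$, and the same observation probability for every entry. Their Internet Appendix leaves heterogeneous missingness as an open question. Fund databases are far from this design. Records are short, styles come and go, and entry and exit follow the market.

We show that alphas can be tested without recovering the factors. Under the conditions of Section 2.1 on factors, errors and alphas, we prove the following.

1. For arbitrary bounded loadings, alphas in excess of their means are estimated with negligible average squared bias. The average variance inflation is asymptotically no larger than that of a regression on the true factors (Theorem 1). We assume nothing about observation probabilities, overlap between funds, connectivity of the panel, or factor strength.
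2. If the loadings are independent with nondegenerate variances, the expansion of GLX holds in mean square across funds (Theorem 2). The distribution of a fund's loadings may depend on when it reports.
3. The resulting tests control the FDR. With the loadings of Theorem 2, they retain all but $o_P(N)$ of the discoveries made at any smaller level by an oracle who sees the factors (Theorem 3).
4. FDR control for centered alphas extends to weakly correlated Gaussian errors (Theorem 4). The leading term $\sqrt{T\log T/N}$ of the bias bound is optimal up to $\sqrt{\log T}$ among bounded weighting rules (Theorem 5).

The argument starts from the intercept of a regression on the true factors, which is a weighted average of the fund's returns. To the accuracy needed for inference, these weights are a *linear* function of the fund's normalized reporting indicators. One $T\times T$ matrix of low rank describes this function for all funds. The squared bias is convex in that matrix, and its gradient can be estimated from returns. We learn the matrix fund by fund, and test each fund before learning from it. A regret inequality bounds the total bias, and the order of operations makes the statistics nearly independent.

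This generality has costs, and our theorems do not contain those of GLX. Our bounds are averages across funds, so we report discoveries only when they exceed a vanishing fraction of $N$. Alphas much larger than their standard errors require a larger $N$. Reporting may depend on loadings, factor realizations and expected skill, but not on idiosyncratic shocks. Finally, we use a new estimator, and do not decide whether the estimator of GLX remains valid under heterogeneous missingness.

**Related work.** Inference for incomplete low-rank matrices has been developed under several designs:

- uniform sampling (Chen et al., 2019; Huang and Gu, 2026);
- unit-specific observation probabilities (Chernozhukov et al., 2023; Choi, Kwon and Liao, 2024);
- substantial pairwise overlap (Xiong and Pelger, 2023);
- fully observed blocks (Bai and Ng, 2021; Agarwal et al., 2023; Choi and Yuan, 2024).

Chen et al. (2026) obtain estimation bounds from a low-rank model for the pattern. All of these results use a lower bound on factor strength and a pattern that permits recovery. Ours also cover panels in which the missing entries are not identified.

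The closest idea is due to Hazan, Livni and Mansour (2015), who bypass completion in classification with low-rank missing data. Their general sample bound is a power of the dimension whose exponent grows with the required accuracy, and they do not study inference. Measuring performance by weighted returns goes back at least to Chen and Knez (1996). Kim and Korajczyk (2024) and Arkhangelsky et al. (2021) estimate weights on dates from a cross section. Those weights are common to all units, whereas ours adapt to each record.

Our learner is assembled from known parts. These are matrix exponentiated gradient (Tsuda, Rätsch and Warmuth, 2005), its use for matrix prediction (Hazan, Kale and Shalev-Shwartz, 2012), a second-order correction (Steinhardt and Liang, 2014), and a device for imposing constraints (Cutkosky and Orabona, 2018).

## 2 Asymptotic Theory

We write $|\cdot|$ for the Euclidean norm of a vector, the spectral norm of a matrix, and the size of a set. For a set $D$ of dates, let

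$$\langle y,z\rangle_D=\frac1{|D|}\sum_{t\in D}y_tz_t,\qquad \|y\|_D^2=\langle y,y\rangle_D,\qquad \|y\|_{D,4}^4=\frac1{|D|}\sum_{t\in D}y_t^4 .$$

The operator $\mathbb M_D$ restricts a vector to $D$ and subtracts its mean over $D$. In matrix products, vectors in $\mathbb R^D$ are padded with zeros to length $T$. We put $\Psi=1-\Phi$, where $\Phi$ is the standard normal distribution function.

The constants $c,C>0$ may change from line to line. They depend only on the constants in the assumptions, the number of factors $K$, the radius $B$ below, and the level of the test.

### 2.1 Technical Assumptions

Fund $i$ is observed on its *record* $\mathcal T_i\subset\{1,\dots,T\}$, of size $T_i\ge2$. A subscript $i$ on a norm, an inner product or $\mathbb M$ stands for $\mathcal T_i$. Let $\mathcal A_i$ be the first $\lfloor T_i/2\rfloor$ dates of the record and $\mathcal B_i$ the others. Both halves have at least $T_i/3$ dates. Excess returns satisfy

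$$r_{it}=\alpha_i+\beta_i'f_t+h_{it}+u_{it},\qquad f_t=\lambda+v_t\in\mathbb R^K,\qquad t\in\mathcal T_i. \tag{1}$$

The main case is $h_{it}=0$. We carry this remainder in order to treat correlated errors later. Since the factors are latent, we normalize their covariance to $I_K$, so that $|\lambda|$ is their maximal Sharpe ratio.

Unless stated otherwise, **we condition on the factors, the loadings and the records**, which may depend on one another.

**Assumption 1 (factors and loadings).** *We have $|\lambda|\le C$ and $\max_i|\beta_i|\le C$. Also, $|D|^{-1}\sum_{t\in D}|v_t|^4\le C$ when $D$ is $\{1,\dots,T\}$ or any of the sets $\mathcal A_i,\mathcal B_i$.*

There is no lower bound on the loadings. A factor may be weak, absent, or confined to one cohort of funds. We measure how representative a record is by

$$\Delta_i=\max_{D\in\{\mathcal A_i,\mathcal B_i\}}\Big\{\Big|\frac1{|D|}\sum_{t\in D}v_t\Big|+\Big|\frac1{|D|}\sum_{t\in D}v_tv_t'-I_K\Big|\Big\}.$$

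Assumption 1 implies $\Delta_i\le C$.

**Assumption 2 (errors).**

*(i) The variables $\{\alpha_i,u_{it}:i\le N,t\le T\}$ are mutually independent, with $\mathbb Eu_{it}=0$, $\mathbb Eu_{it}^2=\sigma_i^2\ge c$ and $\mathbb Eu_{it}^4\le C$.*

*(ii) The vector $h_i=(h_{it})_{t\in\mathcal T_i}$ is a function of the errors of funds $j<i$. It satisfies $\|h_i\|_i\le C$ and $|\mathbb Eh_ih_i'|\le\nu_i$.*

The variances $\sigma_i^2$ are unknown and may differ across funds.

**Assumption 3 (alphas).** *We have $\mathbb E\alpha_i=w_i'\pi$, where the $w_i$ are known, $T_i|w_i|^2\le1$, and the unknown $\pi$ satisfies $|\pi|^2\le CT$. The quantity $V_\alpha=\frac1N\sum_iT_i\operatorname{Var}(\alpha_i)$ is finite.*

This is the identifying restriction: expected skill is not an unknown function of risk exposure. The choice $w_i=T^{-1/2}$ gives a common unknown mean. The dimension of $w_i$ is unrestricted. For example, one may append indicators of entry date, exit date and record length, each divided by $\sqrt{T_i}$, and halve the vector. Long-lived funds can then be more skilled on average.

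We call $a_i=\alpha_i-w_i'\pi$ the *centered alpha*. Centering cannot be avoided for arbitrary loadings. If all funds share one loading $\beta$, a common mean alpha is confounded with $\beta'\lambda$.

For a step size $\eta>0$, our bounds are expressed through

$$\rho=\frac{T\log T}{\eta N}+\eta(1+V_\alpha)+\frac1N\sum_i\Big(T_i\Delta_i^4+\frac1{T_i}+\nu_i\Big). \tag{2}$$

No term in (2) involves the overlap between two records. The next result, in which the factors are random, shows that the terms in $\Delta_i$ are small.

**Proposition 1.** *Let $v_t$ be i.i.d. with mean zero, covariance $I_K$ and $\mathbb E\exp(|v_t|^2/C)\le2$. Let $\omega_{it}\in\{0,1\}$ be any function of $v_1,\dots,v_{t-1}$ and of variables independent of the factors. Let $\mathcal T_i$ be the intersection of $\{t:\omega_{it}=1\}$ with an interval, whose endpoints may depend on the entire factor path. Suppose $T\le N$ and $\min_iT_i\ge(\log N)^4$. Then, with probability tending to one as $N\to\infty$, the moment bound in Assumption 1 holds and $\Delta_i^2\le C(\log N)/T_i$ for all $i$.*

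This covers every deterministic pattern with records of that length. It also covers entry after booms and exit around crashes. In this setting, take $h=0$, $V_\alpha=O(1)$ and $\eta=\sqrt{T\log T/N}$. Then

$$\rho\le C\bar\rho,\qquad \bar\rho=\sqrt{\frac{T\log T}{N}}+\frac{(\log N)^2}{\min_iT_i}, \tag{3}$$

and $\bar\rho\to0$ whenever $T\log T=o(N)$. If $V_\alpha$ diverges, a smaller step gives $\rho\to0$ provided $(1+V_\alpha)T\log T=o(N)$.

### 2.2 Estimation

Fix a radius $B$, and let $\mathcal Z_D=\{z\in\mathbb R^D:\langle z,1\rangle_D=0,\ \|z\|_{D,4}\le B\}$. This set is convex. The following learner maps a vector on one set of dates to a vector on another.

**Algorithm 1 (matrix learner).** The state is a symmetric $2T\times2T$ matrix $H$, initially zero. A round begins with date sets $U,D$ and an input $y\in\mathbb R^U$.

S1. Let $G$ be the upper right $T\times T$ block of $\exp(H)$, and let $\widehat z=\mathbb M_D(Gy)/|U|$. Output the Euclidean projection $z$ of $\widehat z$ onto $\mathcal Z_D$.

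S2. Receive a gradient $\gamma\in\mathbb R^D$ with mean zero. Let $n=(\widehat z-z)/\|\widehat z-z\|_D$, with $n=0$ if $\widehat z=z$. Set

$$\bar\gamma=\frac{\gamma}{\max\{1,\ 4\eta\|\gamma\|_D\|y\|_U/\sqrt{|U||D|}\}},\qquad \widetilde\gamma=\bar\gamma+\|\bar\gamma\|_D\,n .$$

S3. Replace $H$ by $H-\eta L-\eta^2L^2$, where

$$L=\begin{pmatrix}0&X\\X'&0\end{pmatrix},\qquad X=\frac{\widetilde\gamma y'}{|U||D|}.$$

We run two copies of the learner, one for the weights and one for the variances. A small parameter $\varepsilon>0$ penalizes variable weights.

**Algorithm 2 (estimating alphas).** Set $\widehat\pi_1=0$. For $i=1,\dots,N$, do the following.

S1. Give the first learner the input $y=1$, with $U=D=\mathcal T_i$. Call its output $z_i$, and set

$$x_i=1+z_i,\qquad \widehat\alpha_i=\langle x_i,r_i\rangle_i,\qquad \widehat a_i=\widehat\alpha_i-w_i'\widehat\pi_i .$$

S2. Give the second learner the input $\mathbb M_{\mathcal A_i}r_i$, with $U=\mathcal A_i$ and $D=\mathcal B_i$. Call its output $\widehat\mu_i$, and set

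$$e_i=\widehat\mu_i-\mathbb M_{\mathcal B_i}r_i,\qquad \widehat\sigma_i=\|e_i\|_{\mathcal B_i},\qquad \mathrm{se}_i=\widehat\sigma_i\|x_i\|_i/\sqrt{T_i}.$$

S3. Update the second learner with the gradient $e_i$, and the first with

$$\gamma_i=T_i\widehat a_i\,\mathbb M_ir_i+(\varepsilon-\widehat\sigma_i^2)z_i .$$

Set $\widehat\pi_{i+1}=\widehat\pi_i+\eta T_i\widehat a_iw_i$.

The term $-\widehat\sigma_i^2z_i$ removes the contribution of idiosyncratic variance to the gradient. Without it, the learner would accept bias in exchange for lower variance. The procedure requires $2N$ matrix exponentials and $2N$ convex projections. It does not select a number of factors.

Throughout, $B$ is a sufficiently large constant, $0<\eta\le\eta_0$ for a sufficiently small constant $\eta_0$, and $0<\varepsilon\le1$. The threshold for $B$ depends only on $K$ and the constants in the assumptions, and $\eta_0$ depends on these and on $B$.

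### 2.3 Main Theoretical Results

#### 2.3.1 Expansion of Estimated Alphas

The first theorem holds for all $N$ and $T$, and for any fixed ordering of the funds that satisfies Assumption 2.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) We have $\widehat a_i-a_i=\langle x_i,u_i\rangle_i+b_i$, where $x_i$ and $b_i$ are functions of the alphas and errors of funds $j<i$, and*

$$\frac1N\sum_iT_i\,\mathbb Eb_i^2\le C(\rho+\varepsilon).$$

*(b) The weights satisfy*

$$\frac1N\sum_i\mathbb E\|x_i\|_i^2\le1+|\lambda|^2+C(\rho/\varepsilon+\varepsilon).$$

*(c) On an extension of the probability space there are i.i.d. standard normal variables $Z_1,\dots,Z_N$, independent of the alphas, such that*

$$\frac1N\sum_i\mathbb E\bigg[\Big(\frac{\sqrt{T_i}(\widehat a_i-a_i)}{\sigma_i\|x_i\|_i}-Z_i\Big)^2+(\widehat\sigma_i-\sigma_i)^2\bigg]\le C(\rho+\varepsilon).$$

Given the earlier funds, $\langle x_i,u_i\rangle_i$ has variance $\sigma_i^2\|x_i\|_i^2/T_i$. The intercept of a regression on the true factors has asymptotic variance $\sigma_i^2(1+|\lambda|^2)/T_i$. Part (b) compares the two inflation factors.

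The level of alpha is identified when funds with the same record can have different exposures. In the next theorem we do not condition on the loadings.

**Theorem 2.** *Suppose Assumptions 1–3 hold with $h=0$. Suppose also that, given the factors and the records, the $\beta_i$ are independent of each other and of $(\alpha,u)$, with $\operatorname{Var}(\beta_i)\succeq cI_K$. Then*

$$\frac1N\sum_iT_i\,\mathbb E\bigg[\widehat\alpha_i-\alpha_i-\frac1{T_i}\sum_{t\in\mathcal T_i}u_{it}(1-v_t'\lambda)\bigg]^2\le C(\rho/\varepsilon+\varepsilon).$$

*Moreover, Theorem 1(c) holds with $\widehat\alpha_i-\alpha_i$ in place of $\widehat a_i-a_i$.*

The leading term is the one in Theorem A.2 of GLX, and also that of a regression on observed factors. The loadings need not be identically distributed.

#### 2.3.2 FDR/FDP Control

Fix a level $\tau\in(0,1/2)$ and a minimum fraction $\kappa\in(0,1/2)$. Given statistics $t_i$, let $R$ be the largest integer $k\ge\kappa N$ such that

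$$|\{i:\Psi(t_i)\le\tau k/N\}|\ge k .$$

Reject the hypotheses with $\Psi(t_i)\le\tau R/N$. If no such $k$ exists, set $R=0$ and reject nothing. This rule agrees with the procedure of Benjamini and Hochberg (1995), henceforth B-H, whenever B-H makes at least $\kappa N$ discoveries. We set $t_i=0$ if $\mathrm{se}_i=0$. The false discovery proportion (FDP) is zero when nothing is rejected, and the FDR is its expectation.

**Theorem 3.** *Let $N\to\infty$ and $\kappa\to0$, with $(\rho+\varepsilon)\log^2(1/\kappa)=o(\kappa)$.*

*(a) Under the conditions of Theorem 1, test the hypotheses $a_i\le0$ with $t_i=\widehat a_i/\mathrm{se}_i$. Then*

$$\mathrm{FDP}\le\tau+o_P(1),\qquad \mathrm{FDR}\le\tau+o(1).$$

*(b) Under the conditions of Theorem 2, the same holds for the hypotheses $\alpha_i\le0$, with $t_i=\widehat\alpha_i/\mathrm{se}_i$.*

*(c) In the setting of (b), suppose also that $\rho=o(\varepsilon)$. Fix $\tau'\in(0,\tau)$ and apply B-H at level $\tau'$ to the oracle statistics*

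$$t_i^\circ=\frac{\sqrt{T_i}\,(\alpha_i+\langle m,u_i\rangle_i)}{\sigma_i\sqrt{1+|\lambda|^2}},\qquad m_t=1-v_t'\lambda .$$

*All but $o_P(N)$ of the oracle's rejections are also made by the procedure in (b).*

No condition on the number or size of the positive alphas is needed for (a) and (b). In the setting of (3), with $T\log T=o(N)$, the choices $\varepsilon=\bar\rho^{1/2}$ and $\kappa=\bar\rho^{1/3}$ meet all the rate conditions.

Some exceptional funds must be allowed in Theorem 1. If only one fund loads on a certain factor, the data reveal only the sum of its alpha and its compensation for that factor. The minimum fraction $\kappa$ keeps such funds from dominating the discoveries.

### 2.4 Additional Theoretical Results

#### 2.4.1 Correlated Errors

Assign each fund independently and uniformly to one of $J$ groups. Run Algorithm 2 separately in each group, and pool the statistics.

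**Theorem 4.** *Suppose Assumptions 1 and 3 hold, $h=0$, and $\min_iT_i\ge2\log N$. Let the alphas be independent of each other and of the errors. Let the vectors $(u_{1t},\dots,u_{Nt})'$ be i.i.d. $\mathcal N(0,\Sigma_u)$, where $\Sigma_u$ is unknown and has eigenvalues in $[c,C]$. Then Theorem 3(a) holds for the pooled statistics, with $\rho$ replaced by*

$$\rho_J=\frac{JT\log T}{\eta N}+\eta(1+V_\alpha)+\frac1N\sum_i\Big(T_i\Delta_i^4+\frac1{T_i}\Big)+\frac1J .$$

In the setting of (3), letting $J$ grow slowly shows that $T\log T=o(N)$ still suffices.

#### 2.4.2 A Lower Bound

Consider any estimator $\langle x_i,r_i\rangle_i-k_i$ in which $x_i$ and $k_i$ are computed from the returns of the other funds, with $\langle x_i,1\rangle_i=1$ and $\|x_i\|_i\le M$. This class contains Algorithm 2. It also contains regressions on factors estimated from the other funds by any method, provided their weights obey the norm bound.

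**Theorem 5.** *Take a balanced panel with $K=1$, $\alpha=0$, $h=0$ and independent standard normal errors. Let $f_t=1+v_t$, where the $v_t$ are independent random signs. Let the $\beta_i$ be independent and uniform on $\{-\beta_0,\beta_0\}$, with $\beta_0^2=1/(8M\sqrt{NT})$. The factors, loadings and errors are independent. For every estimator in the class and every $i$, the bias $b_i=\beta_i\langle x_i,f\rangle_i-k_i$ satisfies*

$$T\,\mathbb Eb_i^2\ge\frac1{32M}\sqrt{\frac TN},$$

*where the expectation includes the factors and loadings.*

Thus $T=o(N)$ is necessary for negligible bias in this class. In the same example, $\mathbb E(T\Delta_i^4)\le C/T$. Hence, if $T\log T=o(N)$ and $N\le T^3$, Theorem 1(a) with $\varepsilon=\eta=\sqrt{T\log T/N}$ matches the lower bound up to a factor of order $\sqrt{\log T}$.

## 3 Technical Proofs

Let $\mu_{it}=\beta_i'f_t+h_{it}$, so that $\|\mu_i\|_i\le C$. Let $\mathbb E_{i-1}$ denote expectation given the alphas and errors of funds $j<i$. These determine $\mu_i$, $x_i$ and $\widehat\pi_i$. We use Lemma 1, which is stated and proved in Section 3.7, and the inequality

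$$2\Delta_i^2\le T_i\Delta_i^4+1/T_i. \tag{4}$$

### 3.1 Proof of Theorem 1

**Step 1. The variance estimates.** In this step, norms and inner products without a subscript are over $\mathcal B_i$. Apply Lemma 1 to the second learner with $p_t=q_t=v_t$. The input is $y_i=\mathbb M_{\mathcal A_i}(\mu_i+u_i)$. The comparator is $z_i^*=\mathbb M_{\mathcal B_i}(v_t'\theta_i)_t$, where, with $\bar v$ the mean of $v_t$ over $\mathcal A_i$,

$$\theta_i=\Big(\frac1{|\mathcal A_i|}\sum_{t\in\mathcal A_i}v_tv_t'-\bar v\bar v'\Big)\beta_i+\frac1{|\mathcal A_i|}\sum_{t\in\mathcal A_i}(v_t-\bar v)(h_{it}+u_{it}).$$

Put $\xi_i=\Delta_i^2+1/T_i+\nu_i$. Then

$$\mathbb E|\theta_i-\beta_i|^2\le C\xi_i,\qquad \mathbb E\|z_i^*-\mathbb M_{\mathcal B_i}\mu_i\|^2\le C\xi_i .$$

Let $z_i^\circ=\mathbb M_{\mathcal B_i}(v_t'\beta_i)_t$. For $B$ large enough, $\|z_i^\circ\|_{\mathcal B_i,4}\le B-1$. Therefore $z_i^*\in\mathcal Z_{\mathcal B_i}$ unless $\|z_i^*-z_i^\circ\|_{\mathcal B_i,4}>1$. In either case,

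$$\operatorname{dist}(z_i^*,\mathcal Z_{\mathcal B_i})\le\|z_i^*-z_i^\circ\|_{\mathcal B_i,4}^2\le C|\theta_i-\beta_i|^2 .$$

Write $s_i=\widehat\mu_i-\mathbb M_{\mathcal B_i}\mu_i$, so that $e_i=s_i-\mathbb M_{\mathcal B_i}u_i$ and $\|s_i\|\le C$. The errors of fund $i$ on $\mathcal B_i$ are independent of $(y_i,z_i^*,\widehat\mu_i,s_i)$. Given these four vectors, $e_i$ has mean $s_i$, and $\|e_i\|^2$ has mean at most $C$. It follows that

$$\mathbb E\langle e_i,\widehat\mu_i-z_i^*\rangle=\mathbb E\langle s_i,\ s_i+\mathbb M_{\mathcal B_i}\mu_i-z_i^*\rangle\ge\tfrac12\mathbb E\|s_i\|^2-C\xi_i .$$

Since $\mathbb E\|y_i\|_{\mathcal A_i}^2\le C$, taking expectations in Lemma 1 and using (4) gives

$$\sum_i\mathbb E\|s_i\|^2\le C\Big(\frac{T\log T}\eta+\sum_i\xi_i\Big)\le CN\rho .$$

Now let $\delta_i=\mathbb E_{i-1}\widehat\sigma_i^2-\sigma_i^2$, which equals $\mathbb E_{i-1}\|s_i\|^2-\sigma_i^2/|\mathcal B_i|$. We also have

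$$|\widehat\sigma_i-\sigma_i|\le\|s_i\|+|\langle u_i,1\rangle|+\big|\|u_i\|^2-\sigma_i^2\big|/\sigma_i ,$$

and the last two terms have second moments at most $C/T_i$. Hence

$$\frac1N\sum_i\mathbb E\big[|\delta_i|+(\widehat\sigma_i-\sigma_i)^2\big]\le C\rho. \tag{5}$$

**Step 2. One matrix removes the factors from every record.** From here on, norms and inner products without a subscript are over $\mathcal T_i$, and $\theta_i,z_i^*$ refer to the first learner. For that learner, take

$$p_t=-v_t,\qquad q_t=\lambda+v_t-(v_tv_t'-I_K)\lambda .$$

Assumption 1 gives the moment bounds required by Lemma 1. Let $\bar v_i$ and $\Sigma_i$ be the averages of $v_t$ and $v_tv_t'$ over $\mathcal T_i$. They satisfy $|\bar v_i|+|\Sigma_i-I_K|\le\Delta_i$. The comparator is

$$z_{it}^*=-(v_t-\bar v_i)'\theta_i,\qquad \theta_i=\lambda+\bar v_i-(\Sigma_i-I_K)\lambda .$$

We have $|\theta_i-\lambda|\le C\Delta_i$, and $z_i^*\in\mathcal Z_{\mathcal T_i}$ for $B$ large enough. Let $x_i^*=1+z_i^*$. The factor return left by these weights is

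$$\begin{aligned}g_i^*:=\frac1{T_i}\sum_{t\in\mathcal T_i}x_{it}^*f_t&=\lambda+\bar v_i-(\Sigma_i-\bar v_i\bar v_i')\theta_i\\&=-(\Sigma_i-I_K)(\theta_i-\lambda)+\bar v_i\bar v_i'\theta_i .\end{aligned}$$

The terms of first order have cancelled. With $m_t=1-v_t'\lambda$, we obtain

$$|g_i^*|\le C\Delta_i^2,\qquad \|x_i^*-m\|\le C\Delta_i,\qquad \big|\|m\|^2-1-|\lambda|^2\big|\le C\Delta_i. \tag{6}$$

In particular, $b_i^*:=\langle x_i^*,\mu_i\rangle=\beta_i'g_i^*+\langle x_i^*,h_i\rangle$ satisfies

$$T_i\,\mathbb E(b_i^*)^2\le C(T_i\Delta_i^4+\nu_i). \tag{7}$$

Here we used Assumption 2(ii) and the fact that $x_i^*$ is nonrandom.

**Step 3. Regret bounds the bias.** Define $b_i=\langle x_i,\mu_i\rangle+w_i'(\pi-\widehat\pi_i)$. Because $\langle x_i,1\rangle=1$,

$$\widehat a_i=a_i+b_i+\langle x_i,u_i\rangle .$$

Note that $\mathbb M_ir_i=\mathbb M_i(\mu_i+u_i)$ does not involve $\alpha_i$, and that $\mathbb E_{i-1}[T_i\langle x_i,u_i\rangle\mathbb M_iu_i]=\sigma_i^2z_i$. Thus

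$$\mathbb E_{i-1}\widehat a_i=b_i,\qquad \mathbb E_{i-1}\gamma_i=T_ib_i\,\mathbb M_i\mu_i+(\varepsilon-\delta_i)z_i .$$

Let $\Gamma_i=\langle\gamma_i,z_i-z_i^*\rangle+T_i\widehat a_iw_i'(\pi-\widehat\pi_i)$. Both $z_i$ and $z_i^*$ have mean zero and norm at most $B$, so

$$\begin{aligned}\mathbb E_{i-1}\Gamma_i&=T_ib_i(b_i-b_i^*)+(\varepsilon-\delta_i)\langle z_i,z_i-z_i^*\rangle\\&\ge\frac{T_i}2\big(b_i^2-(b_i^*)^2\big)+\frac\varepsilon2\big(\|x_i\|^2-\|x_i^*\|^2\big)-2B^2|\delta_i| .\end{aligned} \tag{8}$$

We next bound $\sum_i\Gamma_i$ from above. Expanding $|\widehat\pi_{i+1}-\pi|^2$, summing over $i$, and using $T_i|w_i|^2\le1$ gives

$$\sum_iT_i\widehat a_iw_i'(\pi-\widehat\pi_i)\le\frac{|\pi|^2}{2\eta}+\frac\eta2\sum_iT_i\widehat a_i^2 .$$

Together with Lemma 1, this yields

$$\sum_i\Gamma_i\le\frac{CT\log T}\eta+C\eta\sum_i\Big(\frac{\|\gamma_i\|^2}{T_i}+T_i\widehat a_i^2\Big). \tag{9}$$

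The summand on the right is at most $CT_i\widehat a_i^2(1+\|u_i\|^2)+C(1+\|u_i\|^4)$. By independence and the fourth moment bound, $\mathbb E\|u_i\|^4\le C$ and $\mathbb E_{i-1}[T_i^2\langle x_i,u_i\rangle^4]\le C$. Since $a_i$ is independent of $u_i$, the Cauchy–Schwarz inequality gives

$$\mathbb E_{i-1}\Big[\frac{\|\gamma_i\|^2}{T_i}+T_i\widehat a_i^2\Big]\le C\big(T_ib_i^2+T_i\operatorname{Var}(\alpha_i)+1\big). \tag{10}$$

By induction, $\widehat\pi_i$ and $b_i$ have finite second moments. Take expectations in (9), and insert (5), (7), (8) and (10). For $\eta_0$ small enough, the term $C\eta\sum_iT_i\mathbb Eb_i^2$ on the right is at most $\frac14\sum_iT_i\mathbb Eb_i^2$. Moving it to the left gives

$$\frac1N\sum_i\mathbb E\Big[T_ib_i^2+2\varepsilon\big(\|x_i\|^2-\|x_i^*\|^2\big)\Big]\le C\rho. \tag{11}$$

Part (a) follows because $\|x_i^*\|^2\le1+B^2$. For part (b), drop the first term of (11), and use (6) together with $\frac1N\sum_i\Delta_i\le\sqrt\rho\le\rho/\varepsilon+\varepsilon$.

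**Step 4. Normal approximation.** We use the following result of Rio (2009); see also Bobkov (2018, Theorem 1.1). If $Y_1,\dots,Y_n$ are independent and centered, with variances summing to one, then

$$W_2^2\Big(\operatorname{law}\Big(\sum_jY_j\Big),\ \mathcal N(0,1)\Big)\le C\sum_j\mathbb EY_j^4 ,$$

where $W_2$ is the quadratic Wasserstein distance and $C$ is universal.

Given the earlier funds, $\zeta_i=\sqrt{T_i}\langle x_i,u_i\rangle/(\sigma_i\|x_i\|)$ is such a sum. Since $\|x_i\|\ge1$ and $\|x_i\|_{\mathcal T_i,4}\le1+B$, the fourth moments of its terms sum to at most $C/T_i$.

Let $F_i$ be the conditional distribution function of $\zeta_i$. Take fresh independent variables $\iota_i$, uniform on $(0,1)$, and set

$$Z_i=\Phi^{-1}\big((1-\iota_i)F_i(\zeta_i-)+\iota_iF_i(\zeta_i)\big).$$

This is the quantile coupling, which attains $W_2$. So $\mathbb E(\zeta_i-Z_i)^2\le C/T_i$.

Moreover, $Z_i$ is standard normal given all the alphas, the earlier errors and the earlier $\iota_j$. The $Z_i$ are therefore i.i.d. and independent of the alphas. Part (c) follows from this coupling, part (a) and (5). ∎

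### 3.2 Proof of Theorem 2

The preceding proof applies given the loadings, with the same constants for every realization. In particular, (5) and (11) hold after averaging over them.

Let $g_i=T_i^{-1}\sum_{t\in\mathcal T_i}x_{it}f_t$, so that $b_i=\beta_i'g_i+w_i'(\pi-\widehat\pi_i)$. The pair $(g_i,\widehat\pi_i)$ is determined by the earlier funds and is independent of $\beta_i$. Hence $\mathbb Eb_i^2\ge c\,\mathbb E|g_i|^2$, and

$$\frac1N\sum_iT_i\,\mathbb E|g_i|^2\le C(\rho+\varepsilon). \tag{12}$$

Since $\widehat\alpha_i-\alpha_i=\beta_i'g_i+\langle x_i,u_i\rangle$, the last claim of the theorem follows from (12), (5) and the coupling in Step 4.

The vector $x_i-x_i^*$ has mean zero, and $x_{it}^*$ equals $-\theta_i'f_t$ plus a constant. Thus $\langle x_i^*,x_i-x_i^*\rangle=-\theta_i'(g_i-g_i^*)$, and

$$\|x_i-x_i^*\|^2=\|x_i\|^2-\|x_i^*\|^2+2\theta_i'(g_i-g_i^*).$$

By (11), the average expectation of $\|x_i\|^2-\|x_i^*\|^2$ is at most $C\rho/\varepsilon$. For the last term, use $|g_i|\le T_i|g_i|^2+1/T_i$. With (4), (6) and (12), we obtain

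$$\frac1N\sum_i\mathbb E\|x_i-m\|^2\le C(\rho/\varepsilon+\varepsilon). \tag{13}$$

Finally, $\widehat\alpha_i-\alpha_i-\langle m,u_i\rangle=\beta_i'g_i+\langle x_i-m,u_i\rangle$, and $T_i\,\mathbb E\langle x_i-m,u_i\rangle^2=\sigma_i^2\,\mathbb E\|x_i-m\|^2$. The expansion follows from (12) and (13). ∎

### 3.3 Proof of Theorem 3

**(a) and (b).** The two proofs are identical, and we give the first. Put $\ell=\log(1/\kappa)$. Choose $\delta\to0$ so slowly that $(\rho+\varepsilon)\ell^2/\delta^2=o(\kappa)$. Call fund $i$ *regular* if

$$\Big|\frac{\sqrt{T_i}(\widehat a_i-a_i)}{\sigma_i\|x_i\|}-Z_i\Big|\le\frac\delta\ell\qquad\text{and}\qquad\Big|\frac{\widehat\sigma_i}{\sigma_i}-1\Big|\le\frac\delta\ell .$$

By Theorem 1(c) and Markov's inequality, only $o_P(\kappa N)$ funds are not regular.

The set $\mathcal H_0$ of true nulls is independent of the $Z_i$. The Dvoretzky–Kiefer–Wolfowitz inequality gives

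$$\mathbb E\sup_x\Big|\sum_{i\in\mathcal H_0}\big(1\{Z_i\ge x\}-\Psi(x)\big)\Big|\le C\sqrt N\le CN\rho=o(\kappa N), \tag{14}$$

because the first two terms of (2) sum to at least $N^{-1/2}$.

Suppose $R>0$, and let $\widehat t=\Psi^{-1}(\tau R/N)$. As $R\ge\kappa N$, we have $0<\widehat t\le C\sqrt\ell$. A rejected regular null satisfies $Z_i\ge\widehat t-(1+\widehat t)\delta/\ell$. On $(-\infty,\widehat t\,]$, the normal hazard rate $-\Psi'/\Psi$ is at most $1+\widehat t$. Therefore

$$\Psi\big(\widehat t-(1+\widehat t)\delta/\ell\big)\le\Psi(\widehat t)\exp\big((1+\widehat t)^2\delta/\ell\big)\le e^{C\delta}\tau R/N .$$

By (14), the number of false rejections is at most $e^{C\delta}\tau R+o_P(\kappa N)$. The total number of rejections is at least $R\ge\kappa N$. Hence $\mathrm{FDP}\le\tau+o_P(1)$. Since $\mathrm{FDP}\le1$, the FDR bound follows.

**(c)** When $\widehat\sigma_i>0$, write $t_i=\chi_i(t_i^\circ+d_i)$, where $\chi_i=\sigma_i\sqrt{1+|\lambda|^2}/(\widehat\sigma_i\|x_i\|)$. By Theorem 2, (5), (6) and (13), for each fixed $\delta>0$, all but $o_P(N)$ funds satisfy $\widehat\sigma_i>0$ and $|d_i|+|\chi_i-1|\le\delta$.

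Let $R^\circ$ be the number of oracle rejections. Fix $\vartheta>0$ and $\tau''\in(\tau',\tau)$. If $R^\circ<\vartheta N$, fewer than $\vartheta N$ of them can be missed.

Otherwise, the oracle threshold $\Psi^{-1}(\tau'R^\circ/N)$ lies in a fixed compact subset of $(0,\infty)$. For $\delta$ small enough, all but $o_P(N)$ of the oracle's rejections then satisfy $\Psi(t_i)\le\tau''R^\circ/N$. Let $R'$ be the number that do. Outside an event of vanishing probability, $\tau R'\ge\tau''R^\circ$ and $R'\ge\kappa N$. Then $R\ge R'$, and all of these hypotheses are rejected. As $\vartheta$ is arbitrary, the claim follows. ∎

### 3.4 Proof of Theorem 4

Condition on the assignment. Let $\mathcal S_i$ be the set of funds that precede $i$ in its group, and decompose

$$u_{it}=h_{it}+\widetilde u_{it},\qquad h_{it}=\mathbb E(u_{it}\mid u_{jt},\ j\in\mathcal S_i).$$

Within a group, the innovations $\widetilde u_{it}$ are independent normal variables. Their variances lie in $[c,C]$ and do not depend on $t$. The vector $h_i$ is a function of the earlier innovations in the group. Its entries are i.i.d. $\mathcal N(0,\nu_i)$, where

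$$\nu_i\le C,\qquad \nu_i\le c^{-1}\sum_{j\in\mathcal S_i}(\Sigma_u)_{ij}^2 .$$

Since $\sum_j(\Sigma_u)_{ij}^2\le|\Sigma_u|^2$, the mean of $\nu_i$ over assignments is at most $C/J$.

The chi-square tail bound gives $\mathbb P(\|h_i\|_i^2>5\nu_i)\le e^{-T_i}\le N^{-2}$. Replace $h_i$ by zero on this event. This changes the data with probability at most $1/N$, and it preserves $|\mathbb Eh_ih_i'|\le\nu_i$. The modified data satisfy Assumption 2 within each group.

Apply Theorem 1(c) to each group and multiply by the group size. Add the bounds, and average over assignments. This gives the inequality of Theorem 1(c) for the pooled funds, with $\rho_J$ in place of $\rho$ and with $\sigma_i^2$ the innovation variance.

The $Z_i$ are now i.i.d. only within groups. Applying the Dvoretzky–Kiefer–Wolfowitz inequality in each group bounds the left side of (14) by $C\sqrt{JN}\le CN\rho_J$. The rest of the proof of Theorem 3(a) is unchanged. ∎

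### 3.5 Proof of Theorem 5

Let $Y$ collect the returns of the funds other than $i$. Given $v$, these funds are independent, each with law

$$P_v=\tfrac12\mathcal N(\beta_0f,I_T)+\tfrac12\mathcal N(-\beta_0f,I_T).$$

Let $P_0=\mathcal N(0,I_T)$. Since $|f|^2\le4T$,

$$\mathrm{KL}(P_v\,\|\,P_0)\le\log\int\Big(\frac{dP_v}{dP_0}\Big)^2dP_0=\log\cosh(\beta_0^2|f|^2)\le8T^2\beta_0^4 .$$

The mutual information therefore satisfies $I(v;Y)\le8NT^2\beta_0^4$. By Pinsker's inequality and the independence of the $v_t$,

$$\sum_t\mathbb E\big[\mathbb E(v_t\mid Y)^2\big]\le2\sum_tI(v_t;Y)\le2I(v;Y)\le16NT^2\beta_0^4 .$$

The weights are a function of $Y$, so the Cauchy–Schwarz inequality gives $|\mathbb E\langle x_i,v\rangle|\le4M\beta_0^2\sqrt{NT}=1/2$. Hence $\mathbb E\langle x_i,f\rangle\ge1/2$. Finally, $\beta_i$ is centered and independent of $(v,Y)$, so

$$T\,\mathbb Eb_i^2\ge T\beta_0^2\,\mathbb E\langle x_i,f\rangle^2\ge\frac{T\beta_0^2}4=\frac1{32M}\sqrt{\frac TN}.\qquad∎$$

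### 3.6 Proof of Proposition 1

Extend the factor sequence beyond $T$, and set $\omega_{it}=1$ there. For each $i$, the $v_t$ at dates with $\omega_{it}=1$ form an i.i.d. sequence with the original law, because each date is selected before its factor is drawn.

Each half record is a block of consecutive terms among the first $T$ terms of this sequence. Its length is some $n\ge(\log N)^4/3$. There are at most $NT^2\le N^3$ possible blocks over all funds, and we bound them simultaneously.

The entries of $v_t$ and $v_tv_t'-I_K$ are centered and sub-exponential. By Bernstein's inequality, their averages over a given block are at most $C\sqrt{(\log N)/n}$ in absolute value, except with probability $N^{-4}$. A union bound proves the claim for $\Delta_i$.

With probability tending to one, $\max_{t\le T}|v_t|^2\le C\log N$. The variables $|v_t|^41\{|v_t|^2\le C\log N\}$ have bounded means and variances. By Bernstein's inequality, their average over a block exceeds its mean by one with probability at most

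$$\exp\{-cn/(\log N)^2\}\le\exp\{-c(\log N)^2/3\}.$$

A union bound over the blocks and the full sample completes the proof. ∎

### 3.7 Technical Lemma

The lemma is deterministic. Its proof adapts arguments of Steinhardt and Liang (2014) and Cutkosky and Orabona (2018). The factor $1/T_i$ in its bound is what allows us to measure bias on the scale of a standard error.

**Lemma 1.** *Run Algorithm 1 for $N$ rounds with arbitrary inputs $y_i$ and mean-zero gradients $\gamma_i$, and with $|U_i|,|D_i|\ge T_i/3$. Let $p_t,q_t\in\mathbb R^K$. Suppose the average of $|p_t|^2+|q_t|^2$ is at most $C$ over $\{1,\dots,T\}$, over each $U_i$, and over each $D_i$. Define*

$$\theta_i=\frac1{|U_i|}\sum_{t\in U_i}q_ty_{it},\qquad z_i^*=\mathbb M_{D_i}(p_t'\theta_i)_t .$$

*Then the outputs $z_i$ satisfy*

$$\begin{aligned}\sum_i\langle\gamma_i,z_i-z_i^*\rangle_{D_i}\le{}&\frac{CT\log T}\eta+C\eta\sum_i\frac{\|\gamma_i\|_{D_i}^2(1+\|y_i\|_{U_i}^2)}{T_i}\\&+\sum_i\|\gamma_i\|_{D_i}\operatorname{dist}(z_i^*,\mathcal Z_{D_i}),\end{aligned}$$

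*where the distance is measured in $\|\cdot\|_{D_i}$.*

*Proof.* We omit the date sets from norms and inner products.

**Step 1. The potential.** Let $H_i$ be the state before round $i$, and let $W_i=\exp(H_i)$. Since $\|\widetilde\gamma_i\|\le2\|\bar\gamma_i\|$, the definition of $\bar\gamma_i$ ensures that

$$\eta|L_i|=\eta\|\widetilde\gamma_i\|\|y_i\|/\sqrt{|U_i||D_i|}\le1/2 .$$

For $|s|\le1/2$ we have $e^{-s-s^2}\le1-s$, so $\exp(-\eta L_i-\eta^2L_i^2)\preceq I-\eta L_i$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A_1+A_2}\le\operatorname{tr}(e^{A_1}e^{A_2})$ for symmetric matrices. It gives $\operatorname{tr}W_{i+1}\le\operatorname{tr}W_i-\eta\operatorname{tr}(W_iL_i)$. Thus

$$\eta\sum_i\operatorname{tr}(W_iL_i)\le2T-\operatorname{tr}W_{N+1}.$$

For symmetric $H$ and positive semidefinite $W$,

$$\operatorname{tr}(HW)\le\operatorname{tr}e^H+\operatorname{tr}(W\log W-W).$$

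To verify this, work in an eigenbasis of $W$. Use the scalar inequality $sw\le e^s+w\log w-w$, and note that $e^{H_{jj}}\le(e^H)_{jj}$ by Jensen's inequality.

Let $P$ and $Q$ be the $T\times K$ matrices with rows $p_t'$ and $q_t'$. Take $H=H_{N+1}$ and

$$W=\begin{pmatrix}P\\Q\end{pmatrix}\begin{pmatrix}P\\Q\end{pmatrix}' .$$

Then $\operatorname{tr}W\le CT$, so $\operatorname{tr}(W\log W)\le CT\log T$. We conclude that

$$\sum_i\operatorname{tr}\big((W_i-W)L_i\big)\le\frac{CT\log T}\eta+\eta\sum_i\operatorname{tr}(WL_i^2). \tag{15}$$

**Step 2. The two traces.** The upper right block of $W$ is $PQ'$, and $\widetilde\gamma_i$ has mean zero. Therefore

$$\operatorname{tr}\big((W_i-W)L_i\big)=2\langle\widetilde\gamma_i,\widehat z_i-z_i^*\rangle. \tag{16}$$

The matrix $L_i^2$ is block diagonal, with blocks $X_iX_i'$ and $X_i'X_i$. By the Cauchy–Schwarz inequality and the moment bounds on $D_i$ and $U_i$,

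$$\operatorname{tr}(WL_i^2)=\bigg|\frac{P'\widetilde\gamma_i}{|D_i|}\bigg|^2\frac{\|y_i\|^2}{|U_i|}+\bigg|\frac{Q'y_i}{|U_i|}\bigg|^2\frac{\|\widetilde\gamma_i\|^2}{|D_i|}\le\frac{C\|\gamma_i\|^2\|y_i\|^2}{T_i}. \tag{17}$$

**Step 3. Projection and clipping.** By the definition of $\widetilde\gamma_i$,

$$\langle\widetilde\gamma_i,\widehat z_i-z_i^*\rangle=\langle\bar\gamma_i,z_i-z_i^*\rangle+\Big[\langle\bar\gamma_i,\widehat z_i-z_i\rangle+\|\bar\gamma_i\|\|\widehat z_i-z_i\|\Big]+\|\bar\gamma_i\|\langle n_i,z_i-z_i^*\rangle .$$

The bracket is nonnegative. As $z_i$ is a projection, $\langle n_i,z_i-z\rangle\ge0$ for every $z\in\mathcal Z_{D_i}$. Choosing $z$ closest to $z_i^*$ gives

$$\langle\bar\gamma_i,z_i-z_i^*\rangle\le\langle\widetilde\gamma_i,\widehat z_i-z_i^*\rangle+\|\gamma_i\|\operatorname{dist}(z_i^*,\mathcal Z_{D_i}). \tag{18}$$

Finally, $1-1/\max\{1,s\}\le s/4$ for $s\ge0$. Hence $\|\gamma_i-\bar\gamma_i\|\le3\eta\|\gamma_i\|^2\|y_i\|/T_i$. Since $\|z_i-z_i^*\|\le B+C\|y_i\|$,

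$$\langle\gamma_i-\bar\gamma_i,z_i-z_i^*\rangle\le\frac{C\eta\|\gamma_i\|^2(1+\|y_i\|^2)}{T_i}. \tag{19}$$

Add (18) and (19), sum over $i$, and apply (15)–(17). ∎

## References

Agarwal, A., Dahleh, M., Shah, D., and Shen, D. (2023). Causal matrix completion. In *Conference on Learning Theory*.

Arkhangelsky, D., Athey, S., Hirshberg, D. A., Imbens, G. W., and Wager, S. (2021). Synthetic difference-in-differences. *American Economic Review*, 111(12):4088–4118.

Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *Journal of the American Statistical Association*, 116(536):1746–1763.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57(1):289–300.

Bobkov, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probability Theory and Related Fields*, 170:229–262.

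Chen, X., Niu, X., Xu, G., and Zhu, J. (2026). Noisy matrix completion under informative missingness. *arXiv:2610.04859*.

Chen, Y., Fan, J., Ma, C., and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *Proceedings of the National Academy of Sciences*, 116(46):22931–22937.

Chen, Z. and Knez, P. J. (1996). Portfolio performance measurement: Theory and applications. *The Review of Financial Studies*, 9(2):511–555.

Chernozhukov, V., Hansen, C., Liao, Y., and Zhu, Y. (2023). Inference for low-rank models. *The Annals of Statistics*, 51(3):1309–1330.

Choi, J., Kwon, H., and Liao, Y. (2024). Inference for low-rank completion without sample splitting with application to treatment effect estimation. *Journal of Econometrics*, 240(1).

Choi, J. and Yuan, M. (2024). Matrix completion when missing is not at random and its applications in causal panel data models. *Journal of the American Statistical Association*.

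Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. In *Conference on Learning Theory*.

Giglio, S., Liao, Y., and Xiu, D. (2021). Thousands of alpha tests. *The Review of Financial Studies*, 34(7):3456–3496. Internet Appendix dated July 5, 2020.

Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. In *Conference on Learning Theory*.

Hazan, E., Livni, R., and Mansour, Y. (2015). Classification with low rank and missing data. In *International Conference on Machine Learning*.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. *arXiv:2609.11740*.

Kim, S. and Korajczyk, R. A. (2024). Large sample estimators of the stochastic discount factor. *Journal of Financial Econometrics*.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45(3):802–817.

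Steinhardt, J. and Liang, P. (2014). Adaptivity and optimism: An improved exponentiated gradient algorithm. In *International Conference on Machine Learning*.

Tsuda, K., Rätsch, G., and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018.

Xiong, R. and Pelger, M. (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *Journal of Econometrics*, 233(1):271–301.
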